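# Sharp Volterra-Lyapunov Margins for Decentralized Integral Control of Non-Square Systems with Nonlinear Actuators

Claude

*Autonomous unpublished manuscript*

## Abstract

Tong and Su showed that a non-square process with linear actuators admits decentralized integral control when each of its squared matrices, obtained by keeping one actuator per loop, is Volterra-Lyapunov stable. This paper asks what more the squared matrices must satisfy when the actuators saturate, or have other nondecreasing Lipschitz characteristics. For a loop with $p$ actuators, the answer is a diagonally scaled disc margin of angle $\arccos(1/\sqrt p)$, which is $45^\circ$ for two actuators. If every squared matrix of a stable linear plant has these margins, each with its own scaling, then at sufficiently low gain every feasible constant reference is tracked from every initial state. For every smaller angle, some plant and some characteristics produce a periodic orbit; the size of this plant depends on the angle. We also find the sharp angle for two actuators with bounded slope ratio. Finally, we determine when no margin is needed. For a given loop and all plants, this happens exactly when the characteristics in that loop are proportional. For given dimensions and all characteristics, it happens exactly when the process is square or has at most two outputs.

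## 1 Introduction

Diagonal Lyapunov functions are used in ecology, economics and control because one matrix inequality certifies a large family of systems [1]. In decentralized integral control of a square process, Volterra-Lyapunov stability of the steady-state gain allows the loops to be detuned independently [2]. By the classical argument of Persidskii [3], the same inequality also covers monotone actuator nonlinearities.

Many processes have more actuators than outputs, so that one integrator drives several inputs. Su [4] studied such a process through its squared matrices. He proved D-stability when they share a diagonal Lyapunov matrix, and conjectured that a separate one for each squared matrix is enough. Tong and Su proved this and proposed it as a test for input-output pairings [5, 6]. These results concern linear actuators, as does the recent analysis of robust D-stability by Casasanta and Simpson-Porco [7].

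A common reason to install a second actuator, however, is that the first one saturates. The share carried by each actuator then depends on the state. The closed loop moves among mixtures of the squared matrices, whose Lyapunov matrices may differ. This raises the question studied here: *what must the individual squared matrices satisfy for a pairing to remain safe with nonlinear actuators?*

Low-gain integral control with input nonlinearities is well developed for a single loop [8]. The multivariable results in [9, 10] impose a joint condition on the whole steady-state map, such as contraction of the reduced dynamics, and [11] treats nonlinear processes with several inputs and one output. In the other direction, stability of all linearizations is known not to exclude periodic orbits [12, 13, 14]. To our knowledge, none of these works decides whether individual Volterra-Lyapunov stability suffices, or measures how far it falls short.

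Our main contribution is that measurement. A loop with $p$ nondecreasing Lipschitz actuators requires a margin of angle $\arccos(1/\sqrt p)$ in the sense of Definition 3. This angle is sufficient for any number of loops (Theorem 1), and no smaller angle is sufficient for all plants (Theorem 2). Without a margin, every non-proportional family of characteristics makes some plant oscillate (Theorem 3). The smallest process in which the test of [6] can fail for nonlinear actuators has three outputs and four inputs (Theorem 4).

## 2 Decentralized Stabilization with Nonlinear Actuators

Consider a stable process with $m$ outputs and $n\ge m$ inputs,

$$
H(s):\quad \dot z=Fz+Bu,\qquad y=Cz+D_0u, \tag{1}
$$

where $F$ is Hurwitz. Its steady-state gain is $A=H(0)=D_0-CF^{-1}B$. As in [6], loop $i$ owns $p_i\ge1$ inputs $u_{i,1},\dots,u_{i,p_i}$, with $\sum_i p_i=n$. The corresponding columns of $A$ are $a_{i,j}$, with entries $a_{i,j}(l)$. For a constant reference $r$, the controller is

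$$
\dot x=-\eta\,(y-r),\qquad u_{i,j}=\phi_{i,j}(x_i). \tag{2}
$$

Each $\phi_{i,j}$ is a **characteristic**, meaning a nondecreasing, globally Lipschitz function on $\mathbb R$. This is the class used in [8]. It contains saturations, dead zones, split-range laws and stuck actuators. The setting of [6] is $\phi_{i,j}(s)=\varepsilon_{i,j}k_{i,j}s$. In slow time, the reduced model is

$$
\dot x=-\big(A\phi(x)-r\big). \tag{3}
$$

**Definition 1.** A reference is **feasible** if $r=A\phi(x^*)$ for some $x^*$.

1. The pair $(A,\phi)$ is **globally regulating** if, for every stable $H$ with $H(0)=A$, there is $\eta_0>0$ such that $y(t)\to r$ for all $0<\eta\le\eta_0$, all feasible $r$ and all initial states.
2. The pair **oscillates** if (3) has a nonconstant periodic solution for some feasible $r$.

**Note 1.** An oscillating pair is not globally regulating. Indeed, for the static process $H\equiv A$, the closed loop is (3) up to a change of time scale, whatever the value of $\eta$. Both properties are unchanged if $\phi(\cdot)$ is replaced by $\phi(x^*+\cdot)-\phi(x^*)$.

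**Definition 2.** Write $\Delta\phi_{i,j}=\phi_{i,j}(s')-\phi_{i,j}(s)$ for $s'\ge s$. We consider three types of loop and attach an angle to each.

| Type | Assumption on loop $i$ | Angle $\alpha_i$ |
|---|---|---|
| (a) general | none | $\arccos(1/\sqrt{p_i})$ |
| (b) $R$-matched, $R>1$ | $p_i=2$ and $R^{-1}\Delta\phi_{i,1}\le\lambda\,\Delta\phi_{i,2}\le R\,\Delta\phi_{i,1}$ for a fixed $\lambda>0$ | $\arctan\frac{R-1}{R+1}$ |
| (c) proportional | $\phi_{i,j}=c_j\psi+\text{const}$, with $c_j\ge0$ and one characteristic $\psi$ | $0$ |

In each case the vectors $(\Delta\phi_{i,j})_j$ lie in a closed cone $\mathcal C_i\subseteq\mathbb R_+^{p_i}$: the orthant, a planar sector or a ray. Let $\mathcal C$ be the set of $u\in\mathbb R^n$ whose $i$-th block lies in $\mathcal C_i\cup(-\mathcal C_i)$ for every $i$.

### 2.1 Squared Matrices and Volterra-Lyapunov Margins

The **squared matrices** of $A$ are $A_\kappa=[a_{1,\kappa_1},\dots,a_{m,\kappa_m}]$, with $1\le\kappa_i\le p_i$. A square matrix $M$ is Volterra-Lyapunov stable if $MD+DM^T>0$ for some positive diagonal $D$. The matrix $A$ is **individually Volterra-Lyapunov stable** if every $A_\kappa$ has this property [6].

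**Definition 3.** Let $\delta\in[0,\pi/2)^m$. A matrix $M\in\mathbb R^{m\times m}$ has **margin** $\delta$ if there are $d_i,t_i>0$ such that

$$
\sum_{i=1}^m d_i\Big[2\xi_i\zeta_i-\sin\delta_i\,\big(t_i\xi_i^2+t_i^{-1}\zeta_i^2\big)\Big]>0
\qquad\text{for all }\xi\ne0,\quad \zeta=M^T\xi. \tag{4}
$$

The matrix $A$ has **individual margin** $\delta$ if every $A_\kappa$ has margin $\delta$. The numbers $d_i,t_i$ may depend on $\kappa$.

Individual margin $0$ is exactly the hypothesis of [6]. By a Schur complement, (4) is a linear matrix inequality in the variables $d_i$ and $d_it_i$.

**Lemma 1.** *Let $M$ have margin $\delta$. Let $\xi_1,\dots,\xi_m\in\mathbb R^N$ be not all zero, and put $\zeta_i=\sum_l M_{li}\xi_l$. Then $\langle\xi_i,\zeta_i\rangle>\sin\delta_i\,\|\xi_i\|\,\|\zeta_i\|$ for some $i$.*

*Proof.* Sum (4) over the $N$ coordinates and use $t\|\xi\|^2+t^{-1}\|\zeta\|^2\ge2\|\xi\|\,\|\zeta\|$. ∎

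**Note 2.** Condition (4) is a diagonally scaled disc margin in the spirit of [15]. Applying Lemma 1 in $\mathbb C\cong\mathbb R^2$ to a left eigenvector shows that $M\operatorname{diag}(g_i)$ has its spectrum in the open right half-plane whenever $g_i\ne0$ and $|\arg g_i|\le\delta_i$. Thus (4) certifies a phase margin of $\delta_i$ in loop $i$ at every detuning.

## 3 Main Results

Four lemmas prepare the theorems. The first two are used to prove regulation, and the last two to construct oscillations.

**Lemma 2 (Angle Lemma).** *Consider a loop of Definition 2 with $p$ actuators, cone $\mathcal C_i$ and angle $\alpha$. Let $U_1,\dots,U_p\in\mathbb R^N$ be not all zero, and suppose $(U_j(t))_j\in\mathcal C_i\cup(-\mathcal C_i)$ for every coordinate $t$. Then some nonnegative combination $V\ne0$ of the $U_j$ satisfies $\langle V,U_j\rangle\ge\cos\alpha\,\|V\|\,\|U_j\|$ for all $j$.*

*Proof.* (a) Normalize the nonzero $U_j$ to unit vectors $E_j$. Their inner products are nonnegative. Let $V=\sum_j\lambda_jE_j$ be the point of least norm in their convex hull. Then $\langle V,E_j\rangle\ge\|V\|^2$ and $\|V\|^2\ge\sum_j\lambda_j^2\ge1/p$.

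(b) Rescaling $U_2$ changes no angle, so assume $\lambda=1$. As in the Pólya-Szegő inequality, sum $(U_2-R^{-1}U_1)(RU_1-U_2)\ge0$ over the coordinates. This gives

$$
\langle U_1,U_2\rangle\ge\frac{2R}{R^2+1}\|U_1\|\,\|U_2\|=\cos2\alpha\,\|U_1\|\,\|U_2\|.
$$

Take for $V$ the bisector of $U_1$ and $U_2$.

(c) The $U_j$ are nonnegative multiples of one vector. ∎

The next lemma is the standard Lur'e-Persidskii argument, combined with a low-gain estimate.

**Lemma 3.** *Suppose there are $w_{i,j}\ge0$ and $c>0$ such that*

$$
\sum_{i,j}w_{i,j}\,u_{i,j}\,(Au)_i\ge c|u|^2\qquad\text{for all }u\in\mathcal C. \tag{5}
$$

*Then $(A,\phi)$ is globally regulating, and moreover $u(t)\to\phi(x^*)$.*

*Proof.* Shift the variables so that $x^*=0$, $\phi(0)=0$ and $r=0$. Solutions exist for all time, and $u(t)\in\mathcal C$. Put $e=z+F^{-1}Bu$. Then $y=Au+Ce$ and $\dot e=Fe+F^{-1}B\dot u$. Also $|\dot u|\le L\eta|y|$ almost everywhere, where $L$ is a Lipschitz constant of $\phi$.

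Let $P>0$ solve $F^TP+PF=-I$, and define

$$
W=\sum_{i,j}w_{i,j}\int_0^{x_i}\phi_{i,j}(s)\,ds+e^TPe\ \ge0 .
$$

For a constant $c'$ depending only on $H$, $w$ and $L$, and for all small $\eta$,

$$
\dot W\le-\eta c|u|^2-|e|^2+c'\eta|e|\big(|u|+|e|\big)\le-\tfrac12\big(\eta c|u|^2+|e|^2\big).
$$

Hence $u,e\in L^2(0,\infty)$, and therefore $y,\dot u,\dot e\in L^2(0,\infty)$. It follows that $u$, $e$ and $y$ tend to zero. ∎

Now let $\psi_1,\dots,\psi_p$ be characteristics and put $\Psi=\sum_j\psi_j$. Each increment of $\psi_j$ lies between zero and the increment of $\Psi$. We can therefore write $\psi_j=\chi_j\circ\Psi$, where the $\chi_j$ are nondecreasing and 1-Lipschitz on $\Psi(\mathbb R)$ and sum to the identity.

A **test system** for $\psi$ is a pair $(A,\phi)$ in which loop 1 has the characteristics $\psi_1,\dots,\psi_p$, and every other loop has one actuator with $\phi_{i,1}(s)=s$. For $2\pi$-periodic functions we write $\hat v(k)=\frac1{2\pi}\int_0^{2\pi}v(t)e^{-\mathrm ikt}\,dt$.

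**Lemma 4 (Realization Lemma).** *Let $\psi_j(0)=0$ for all $j$, and let $0\le\delta<\pi/2$. Let $v_0$ be a nonconstant real trigonometric polynomial with values in the interior of $\Psi(\mathbb R)$, and put $\Lambda=\{k:\hat v_0(k)\ne0\}$. Suppose that*

$$
|\hat v_0(k)|<\cos\delta\,\sum_{j=1}^p\big|\widehat{\chi_j(v_0)}(k)\big|\qquad\text{for all }k\in\Lambda. \tag{6}
$$

*Then some test system for $\psi$, with $1+p|\Lambda|$ outputs and individual margin $(\delta,0,\dots,0)$, oscillates at $r=0$.*

*Proof.* See Appendix A. ∎

**Lemma 5 (Extremal Signal Lemma).** *Consider type (a) with $p\ge2$, or type (b), and let $\alpha$ be its angle. For every $0\le\delta<\alpha$ there are odd characteristics $\psi_j$ of that type, with $\Psi$ the identity, and a nonconstant real trigonometric polynomial $v_0$ satisfying (6).*

*Proof.* See Appendix B. ∎

### 3.1 Illustrative Example: $2\times1\times1$ Configuration

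One spare actuator is enough to cause an oscillation. Let $(p_1,p_2,p_3)=(2,1,1)$ and

$$
A=\left[\begin{array}{cc|c|c}\epsilon&\epsilon&1&1\\-1&0&\epsilon&0\\0&-1&0&\epsilon\end{array}\right],\qquad\epsilon>0 .
$$

*Step 1: The squared matrices.* For the first squared matrix $M$, the choice $D=\operatorname{diag}(1,1,\epsilon^2)$ gives

$$
MD+DM^T=\begin{bmatrix}2\epsilon&0&\epsilon^2\\0&2\epsilon&0\\\epsilon^2&0&2\epsilon^3\end{bmatrix}>0 .
$$

By symmetry, $\operatorname{diag}(1,\epsilon^2,1)$ works for the second. So $A$ is individually Volterra-Lyapunov stable.

*Step 2: The characteristics.* Let $\beta=10^{-3}$. For $|s|\le2$ put

$$
\phi_{1,1}(s)=\tfrac s2+\beta(8s^4-6s^2)+\mu s^2,\qquad \phi_{1,2}(s)=s-\phi_{1,1}(s),
$$

$$
\phi_{2,1}(s)=s+\nu s^2,\qquad\phi_{3,1}(s)=s,
$$

and continue each function along its tangent lines. For small $\mu$ and $\nu$, all slopes are bounded and positive.

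*Step 3: The orbit at $\epsilon=0$.* With $r=0$ and $v=x_2+x_3$, equation (3) becomes

$$
\dot x_1=-v-\nu x_2^2,\qquad\dot v=x_1,\qquad\dot x_2=\phi_{1,1}(x_1).
$$

Start from $x=(1,0,0)$, and note that $8\cos^4t-6\cos^2t=\cos2t+\cos4t$. For $\mu=\nu=0$ the solution is

$$
x_1=\cos t,\qquad v=\sin t,\qquad x_2=\tfrac12\sin t+\beta\big(\tfrac12\sin2t+\tfrac14\sin4t\big).
$$

It stays in the region $|x_i|<2$, where the vector field is polynomial.

*Step 4: Continuation to $\epsilon>0$.* For the solution of (3) from the same initial state, define

$$
\mathcal F(\nu,T,\mu,\epsilon)=\Big(\tfrac12(x_1^2+v^2-1),\ v,\ x_2\Big)\Big|_{t=T}.
$$

This smooth map vanishes at $(0,2\pi,0,0)$. Its Jacobian there with respect to $(\nu,T,\mu)$ is lower triangular, with diagonal entries

$$
-\int_0^{2\pi}x_1x_2^2\,dt=-\frac{\beta\pi}4,\qquad \dot v(2\pi)=1,\qquad\int_0^{2\pi}\cos^2t\,dt=\pi .
$$

*Result.* By the implicit function theorem, for every small $\epsilon>0$ there are nearby $\nu,T,\mu$ with $\mathcal F=0$. Since $x_1(T)$ is close to $1$, this means $x(T)=x(0)$. The pair $(A,\phi)$ oscillates.

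### 3.2 The Margin Theorems

**Theorem 1.** *Assign to each loop a type from Definition 2 that it satisfies. If $A$ has individual margin $(\alpha_1,\dots,\alpha_m)$, then $(A,\phi)$ is globally regulating. In particular, the margins $\arccos(1/\sqrt{p_i})$ give global regulation for every choice of characteristics.*

The proof adapts two ideas from the square theory: the duality argument of Barker, Berman and Plemmons [16], and Kraaijevanger's passage from Gram matrices to P-matrices [17].

*Proof.* By Lemma 3 it suffices to prove (5). Consider the compact set

$$
\mathcal Q=\big\{\big(u_{i,j}(Au)_i\big)_{i,j}:\ u\in\mathcal C,\ |u|=1\big\}\subset\mathbb R^n .
$$

If its convex hull misses the nonpositive orthant, a strictly separating functional gives the weights in (5).

Suppose instead that a convex combination, with coefficients $\lambda_t$ and points $u^1,\dots,u^N$, lies in that orthant. Define vectors in $\mathbb R^N$ by

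$$
U_{i,j}(t)=\sqrt{\lambda_t}\,u^t_{i,j},\qquad Y_l=\sum_{i,j}a_{i,j}(l)\,U_{i,j}.
$$

Then $\langle U_{i,j},Y_i\rangle\le0$ for all $i,j$. Let $I\neq\emptyset$ be the set of loops in which some $U_{i,j}$ is nonzero. For $i\in I$, take $V_i$ from Lemma 2. It satisfies $\gamma_i:=-\langle V_i,Y_i\rangle\ge0$.

Define a square matrix indexed by $I$:

$$
\Gamma_{li}=\sum_j a_{i,j}(l)\,\langle V_l,U_{i,j}\rangle .
$$

Its $l$-th row sums to $-\gamma_l$. Hence $\Gamma+\operatorname{diag}(\gamma)$ is singular and has a left null vector $\theta\ne0$. Put $\xi_l=\theta_lV_l$ for $l\in I$, put $\xi_l=0$ otherwise, and let $\zeta_{i,j}=\sum_l a_{i,j}(l)\xi_l$. For $i\in I$,

$$
\sum_j\langle\zeta_{i,j},\theta_iU_{i,j}\rangle=\theta_i\sum_{l\in I}\theta_l\Gamma_{li}=-\gamma_i\theta_i^2\le0 .
$$

If $\xi_i\ne0$, we can therefore choose $\kappa_i$ with $U_{i,\kappa_i}\ne0$ and $\langle\zeta_{i,\kappa_i},\theta_iU_{i,\kappa_i}\rangle\le0$. By Lemma 2, $\xi_i$ is a positive multiple of $\theta_iU_{i,\kappa_i}$ plus an orthogonal vector of norm at most $\sin\alpha_i\|\xi_i\|$. Thus

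$$
\langle\xi_i,\zeta_{i,\kappa_i}\rangle\le\sin\alpha_i\,\|\xi_i\|\,\|\zeta_{i,\kappa_i}\| .
$$

If $\xi_i=0$, this holds for any $\kappa_i$. The $\xi_i$ are not all zero, so we have contradicted Lemma 1 for the squared matrix $A_\kappa$. ∎

**Note 3.** Linear characteristics are proportional, so the case $\alpha=0$ recovers the stability theorem of [5, 6]. When all loops are assigned type (a), the weights in (5) do not depend on $\phi$. One gain bound $\eta_0$ then serves all characteristics with a given Lipschitz constant, including all their detunings.

**Theorem 2.** *None of the positive angles in Theorem 1 can be lowered. Precisely, consider type (a) with $p\ge2$, or type (b), with angle $\alpha$. For every $0\le\delta<\alpha$ there are odd characteristics of that type, and a test system for them with individual margin $(\delta,0,\dots,0)$, which oscillates at $r=0$.*

*Proof.* Apply Lemma 4 to the characteristics and the signal of Lemma 5. Every loop but the first has one actuator, so the resulting system meets all requirements of Theorem 1 except the margin in loop 1. ∎

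**Theorem 3.** *For characteristics $\psi_1,\dots,\psi_p$, the following are equivalent.*

1. *They are proportional.*
2. *Every individually Volterra-Lyapunov stable test system for them is globally regulating.*

*If they are not proportional, such a test system with $4p+1$ outputs oscillates.*

*Proof.* Theorem 1 shows that the first statement implies the second.

Suppose the characteristics are not proportional. Then some $\chi=\chi_j$ fails to be affine on a compact interval in the interior of $\Psi(\mathbb R)$. By the shift in Note 1, we may assume that this interval is $[-a,a]$ and that all characteristics vanish at $0$.

The even function $\chi(a\cos t)$ is not a trigonometric polynomial of degree at most one. So $\int_0^{2\pi}\chi(a\cos t)\cos Nt\,dt\ne0$ for some $N\ge2$. Put

$$
v_0(t)=a\cos t+\beta\sin Nt .
$$

For small $\beta>0$, the values of $v_0$ lie in the interior of $\Psi(\mathbb R)$, and $\int_0^{2\pi}\chi(v_0)\cos Nt\,dt\ne0$. The identity $\int_0^{2\pi}\chi(v_0)\dot v_0\,dt=0$ then gives

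$$
a\int_0^{2\pi}\chi(v_0)\sin t\,dt=N\beta\int_0^{2\pi}\chi(v_0)\cos Nt\,dt\ne0 .
$$

Hence, at each $k\in\Lambda=\{\pm1,\pm N\}$, the number $\widehat{\chi(v_0)}(k)$ is not a real multiple of $\hat v_0(k)$. The triangle inequality for $\hat v_0(k)=\sum_j\widehat{\chi_j(v_0)}(k)$ is therefore strict. This is (6) with $\delta=0$, and Lemma 4 applies. ∎

**Theorem 4.** *Fix $p_1,\dots,p_m$. Individual Volterra-Lyapunov stability implies global regulation, for all matrices with this partition and all characteristics, if and only if $n=m$ or $m\le2$.*

*Proof.* Suppose $m\ge3$ and $n>m$. After relabelling, $p_1\ge2$. Start from the example of Section 3.1 and add decoupled loops with gain $1$. Then repeat columns as needed, dividing each characteristic equally among the copies. The hypothesis and the periodic orbit both survive.

The case $n=m$ follows from Theorem 1. If $m=1$, all entries of $A$ are positive, and (5) holds with unit weights.

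Let $m=2$. The paired gains $a_{i,j}(i)$ are positive, and we absorb them into the characteristics. The columns become $(1,c_j)^T$ and $(b_l,1)^T$. The squared matrices have positive determinants, so $b_lc_j<1$. Put

$$
c_j^\pm=\max(\pm c_j,0)+\tau,\qquad b_l^\pm=\max(\pm b_l,0)+\tau .
$$

For small $\tau>0$ there is $\theta\in(0,1)$ with $b_l^+c_j^+\le\theta^2$ and $b_l^-c_j^-\le\theta^2$ for all $j,l$.

Take $w_{1,j}=c_j^++c_j^-$ and $w_{2,l}=b_l^++b_l^-$. Write $S_i=\sum_ju_{i,j}$, $X_\pm=\sum_jc_j^\pm u_{1,j}$ and $Y_\pm=\sum_lb_l^\pm u_{2,l}$. The left side of (5) equals

$$
\sum_\pm\big(X_\pm S_1+Y_\pm S_2\pm2X_\pm Y_\pm\big).
$$

The entries within each block of $u$ have one sign, so $(X_\pm Y_\pm)^2\le\theta^2(X_\pm S_1)(Y_\pm S_2)$. Hence $2|X_\pm Y_\pm|\le\theta(X_\pm S_1+Y_\pm S_2)$. The displayed sum is thus at least $2\tau(1-\theta)(S_1^2+S_2^2)\ge2\tau(1-\theta)|u|^2$, and Lemma 3 applies. ∎

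## 4 Discussion and Open Problems

The results give a designer two ways to protect a pairing. The first is to keep the actuators of each loop proportional. Saturating actuators must then reach their limits together, which can be arranged by allocating effort in proportion to capacity. By Theorem 3, no non-proportional static allocation law of the form (2) preserves the test of [6] for all plants. In particular, split-range control and daisy chaining do not.

The second is to require a margin. Two, three and four unrestricted actuators need $45^\circ$, about $54.7^\circ$ and $60^\circ$. Two actuators whose slope ratio stays in $[1/2,2]$ need about $18.4^\circ$.

There is a convenient sufficient condition in terms of the scaled norm that bounds the interaction measure of [18]. Suppose that $p_i\le p$ for all $i$, with $p\geq2$, and that for each $\kappa$ some positive diagonal $D_\kappa$ satisfies

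$$
\big\|D_\kappa^{-1}(A_\kappa-I)D_\kappa\big\|_2<1/\sqrt p .
$$

Take $\cos\delta_i=1/\sqrt p$, $t_i=\sin\delta_i$ and $\operatorname{diag}(d_i)=D_\kappa^2$. The bracket in (4) becomes $\xi_i^2/p-(\zeta_i-\xi_i)^2$, so (4) holds and Theorem 1 applies.

The sharpness proved here is a worst-case statement over plants. A particular plant may regulate with less margin. The plants in Theorem 2 can be very large, and we make no claim that the periodic orbits are attracting.

**Open Problem: The Sharp Margin in Fixed Dimension**

Let $\alpha(m,p)$ be the infimum of the angles $\delta$ for which every test system with $m$ outputs, $p$ characteristics in loop 1 and individual margin $(\delta,0,\dots,0)$ is globally regulating. Our results give $\alpha(2,p)=0$ and $\alpha(m,p)\to\arccos(1/\sqrt p)$ as $m\to\infty$. The problem is to determine the rate of this convergence.

## 5 Conclusion

Individual Volterra-Lyapunov stability guarantees global low-gain regulation for all nondecreasing Lipschitz actuators precisely when the process is square or has at most two outputs. In general, the guarantee is restored by a margin of $\arccos(1/\sqrt p)$ in each loop with $p$ actuators, and no smaller angle works for all plants. As in the linear theory, this margin can be checked on each squared matrix separately.

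## Appendix A: Proof of Lemma 4

Seiler and Carrasco [14] obtain periodic orbits by fitting a nonlinearity to a signal. Here the nonlinearities are given, and we fit the plant.

### Setup and Definitions

Put $\rho=\cos\delta$. Choose $a<b$ with $\Psi(a)<v_0(t)<\Psi(b)$ for all $t$. For $k\in\Lambda$, choose numbers $\omega_{jk}$ of modulus one such that $\omega_{jk}\widehat{\chi_j(v_0)}(k)\ge0$ and $\omega_{j,-k}=\overline{\omega_{jk}}$.

Let $\mathcal B$ be the closed convex set of $2\pi$-periodic $v\in L^1$ with values in $[\Psi(a),\Psi(b)]$ and $\|v-v_0\|_1\le\tau$. Define

$$
z_{jk}(v)=\frac{\omega_{jk}\,\hat v_0(k)}{\sum_l\omega_{lk}\,\widehat{\chi_l(v)}(k)} .
$$

By (6), we can fix $\tau>0$ so that $\mathcal B$ contains no constant function, the $z_{jk}$ are continuous on $\mathcal B$, and $|z_{jk}|\le\rho'$ there for some $\rho'<\rho$. By construction,

$$
\sum_jz_{jk}(v)\,\widehat{\chi_j(v)}(k)=\hat v_0(k)\qquad(k\in\Lambda). \tag{7}
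$$

### Resonant Filters

For $\epsilon>0$, define the real, stable, strictly proper transfer functions

$$
G_j^v(s)=\sum_{k\in\Lambda}\frac{\epsilon\,z_{jk}(v)}{s-\mathrm ik+\epsilon}.
$$

At most one $k$ lies at distance less than $1/2$ from a given frequency. Hence $\|G_j^v\|_\infty\le\rho'+2\epsilon|\Lambda|<\rho$ for small $\epsilon$.

Let $f^v$ be the sum of the periodic responses of the filters $G_j^v$ to the inputs $\chi_j(v)$:

$$
\widehat{f^v}(l)=\sum_jG_j^v(\mathrm il)\,\widehat{\chi_j(v)}(l).
$$

The map $v\mapsto f^v$ is continuous in $L^1$. By (7), the terms with $k=l$ contribute exactly $\hat v_0(l)$. The other terms are bounded by a constant times $\epsilon(1+|l|)^{-1}\sum_j|\widehat{\chi_j(v)}(l)|$. The functions $\chi_j(v)$ are uniformly bounded, so Parseval's identity gives, in the Sobolev norm,

$$
\|f^v-v_0\|_{H^1}=O(\epsilon)\quad\text{uniformly on }\mathcal B. \tag{8}
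$$

In particular, $\Psi(a)<f^v<\Psi(b)$ for small $\epsilon$.

### The Periodic Solution

The scalar equation $\epsilon\dot x+\Psi(x)=f^v$ leaves $[a,b]$ forward invariant, so it has a $2\pi$-periodic solution with values there. Put $\mathcal T(v)=\Psi(x)$.

If $x$ and $\tilde x$ are periodic solutions with right sides $f$ and $\tilde f$, monotonicity gives

$$
\epsilon\tfrac{d}{dt}|x-\tilde x|+|\Psi(x)-\Psi(\tilde x)|\le|f-\tilde f|\quad\text{almost everywhere}.
$$

Integrating over a period shows that $\mathcal T$ is well defined and continuous in $L^1$. For fixed $\epsilon$, its image is uniformly bounded and uniformly Lipschitz, hence relatively compact.

Multiplying the equation by $\dot x$ and integrating over a period gives

$$
\int(\Psi(x)-f^v)^2=\epsilon^2\int\dot x^2=\epsilon\int f^v\dot x=-\epsilon\int\dot f^{v}x=O(\epsilon).
$$

Together with (8), this shows that $\mathcal T(\mathcal B)\subseteq\mathcal B$ for small $\epsilon$. Schauder's theorem provides a fixed point $v=\Psi(x)$, and $x$ is nonconstant. Fix this $\epsilon$ and this $v$, and write $G_j=G_j^v$. Since $\chi_j(v)=\psi_j(x)$, in periodic steady state we have

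$$
\epsilon\dot x=-\sum_j(1-G_j)\,\psi_j(x). \tag{9}
$$

### The Gain Matrix

Take real realizations $G_j(s)=c_j^T(sI+N_j)^{-1}b_j$ of order $|\Lambda|$, with $-N_j$ Hurwitz. We apply the strict bounded real lemma [19] to the transposed realizations. Since $\|G_j\|_\infty<\rho$, it gives $P_j>0$ such that

$$
2\xi^TP_j(N_j^T\xi-c_j\sigma)+\rho^2\sigma^2-(b_j^T\xi)^2>0\qquad\text{for all }(\xi,\sigma)\ne0. \tag{10}
$$

After a change of state coordinates, we may assume $P_j=I$.

Let $A$ be the matrix of the linear map

$$
y_1=\epsilon^{-1}\sum_j\big(u_j-c_j^Th_j\big),\qquad y^{(j)}=N_jh_j-b_ju_j\quad(1\le j\le p).
$$

Here $u_1,\dots,u_p$ are the inputs of loop 1. Each entry of $h_j\in\mathbb R^{|\Lambda|}$ is a linear actuator paired with the corresponding entry of $y^{(j)}$. With $r=0$, equation (3) is a state-space form of (9), so this test system oscillates.

### The Margin

Let $M$ be the squared matrix that keeps $u_j$. Write $\xi=(\epsilon\sigma,\xi^{(1)},\dots,\xi^{(p)})$. Then $\zeta=M^T\xi$ has components

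$$
\zeta_1=\sigma-b_j^T\xi^{(j)},\qquad\zeta^{(l)}=N_l^T\xi^{(l)}-c_l\sigma .
$$

Take $d_1=1/\epsilon$. If $\delta>0$, take $t_1=\sin\delta/\epsilon$. The first term of (4) is then

$$
2\sigma\zeta_1-\sigma^2\sin^2\delta-\zeta_1^2=\rho^2\sigma^2-(b_j^T\xi^{(j)})^2 .
$$

If $\delta=0$, the first term is $2\sigma\zeta_1$, which is at least this quantity.

Give the loops of block $j$ the weight $1$. By (10), their terms and the first term add up to a positive definite form in $(\sigma,\xi^{(j)})$. For $l\ne j$, setting $\sigma=0$ in (10) gives $N_l+N_l^T>0$. Hence $2\langle\xi^{(l)},\zeta^{(l)}\rangle\ge c|\xi^{(l)}|^2-c'\sigma^2$ for some $c,c'>0$. Giving these remaining blocks a sufficiently small positive weight proves (4) with margin $(\delta,0,\dots,0)$. ∎

## Appendix B: Proof of Lemma 5

We build a signal from $p$ components with very different amplitudes, so that a daisy chain sends essentially one component to each actuator. The components have Fourier coefficients of equal modulus, while those of their sum are at most $\sqrt p$ times as large. Using Gauss sums to obtain flat spectra is a classical device.

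Fix $\beta\in(0,1)$ and $\gamma>0$. At the end, $\beta$ will be taken small, and then $\gamma$ small in terms of $\beta$.

### Measures with Flat Spectrum

For a finite measure on $\mathbb R/2\pi\mathbb Z$, write $\hat\mu(k)=\int e^{-\mathrm ikt}d\mu$. For a prime $q\equiv3\pmod4$, let $\sigma_q$ have mass $\left(\frac lq\right)q^{-1/2}-q^{-1}$ at $2\pi l/q$, for $0\le l<q$. Here $\left(\frac lq\right)$ is the Legendre symbol.

The Gauss sum $\sum_l\left(\frac lq\right)e^{-2\pi\mathrm ikl/q}$ equals $\pm\mathrm i\sqrt q$ if $q\nmid k$, and $0$ otherwise [20]. Therefore

$$
\hat\sigma_q(k)=\pm\mathrm i\quad(q\nmid k),\qquad\hat\sigma_q(k)=-1\quad(q\mid k).
$$

Every atom of $\sigma_q$ has modulus at most $2/\sqrt q$.

Let $\mu_1$ be the unit mass at $0$, and put $L_0=1$. For $j=1,\dots,p-1$, given a real measure $\mu_j$ on a finite subgroup, proceed as follows.

1. Choose $0<L_j\le L_{j-1}/2$ with $3\sqrt{L_j}\sum_t|\mu_j(\{t\})|^{1/2}\le\gamma$.
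2. Let $\nu_j$ be the real measure on the same subgroup with $\hat\nu_j=\hat\mu_j/|\hat\mu_j|$, taking $\hat\nu_j=1$ where $\hat\mu_j=0$.
3. Choose the prime $q_j$ so large that all atoms of $\nu_j*\sigma_{q_j}$ have modulus at most $L_j/4$. Put $\mu_{j+1}=\mu_j+\nu_j*\sigma_{q_j}$.

Write $s_j=\hat\mu_j-\hat\mu_{j-1}$ for $j\ge2$. Then $|s_j|=1$ and $s_2=\hat\sigma_{q_1}$. Since $\operatorname{Re}\hat\sigma_q\le0$, we have $|\hat\mu_{j+1}|^2\le|\hat\mu_j|^2+1$, with equality at $k=1$. Thus $|\hat\mu_p|\le\sqrt p$. Also, all atoms of $\mu_p-\mu_j$ have modulus at most $L_j/2$.

### The Signal

Consider the Fejér pulse

$$
g(t)=\left(\frac{\sin(Nt/2)}{N\sin(t/2)}\right)^2,\qquad N\hat g(k)=f_k:=\max\big(1-|k|/N,\,0\big).
$$

It satisfies $0\le g(t)\le\min\{1,\pi^2/(Nt)^2\}$ for $|t|\le\pi$. We can therefore fix $N\ge2$ so large that $|(\mu_p-\mu_j)*g|\le L_j$ for all $j<p$. Put $v_0=\mu_p*g$. This real trigonometric polynomial is nonconstant because $\hat v_0(1)\neq0$, and

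$$
N|\hat v_0(k)|\le\sqrt p\,f_k. \tag{11}
$$

Let $Z_L(s)=\operatorname{sgn}(s)\max(|s|-L,0)$ be the dead zone. If $|Y|\le L$, then $Z_L(X+Y)$ lies between $0$ and $X$, and within $2L$ of $X$. Hence

$$
|Z_{L_j}(v_0)-\mu_j*g|\le\min\{|\mu_j*g|,\,2L_j\}.
$$

The bound on $g$ gives $\frac N{2\pi}\int_0^{2\pi}\min\{|c|g,2L\}\,dt\le3\sqrt{L|c|}$ for every real $c$. Summing over the atoms of $\mu_j$ and using the choice of $L_j$, we obtain

$$
\frac N{2\pi}\int_0^{2\pi}|Z_{L_j}(v_0)-\mu_j*g|\,dt\le\gamma\qquad(j<p). \tag{12}
$$

### The Characteristics

Near $|k|=N$, the error $\gamma$ may exceed $f_k$. A small quadratic term compensates for this. Let $h(s)=(1-\beta)s+\beta s|s|/2$ for $|s|\le1$, continued with slope $1$. Define

$$
\Theta_0=0,\qquad\Theta_1=h\circ Z_{L_1},\qquad\Theta_j=Z_{L_j}\ \ (1<j<p),\qquad\Theta_p=\mathrm{id},
$$

and put $\psi_j=\Theta_j-\Theta_{j-1}$. The slopes of $\Theta_j$ are nondecreasing in $j$. So the $\psi_j$ are odd characteristics that sum to the identity, and $\chi_j=\psi_j$.

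Since $0\le g\le1$,

$$
N\widehat{h(g)}(k)=(1-\beta)f_k+\beta e_k,\qquad e_k=\frac1{2N}\sum_lf_lf_{k-l}.
$$

For $|k|\le N$, at least $N/4$ integers $l$ satisfy $|l-k/2|\le N/4$. Each contributes at least $1/16$ to the sum, so $e_k\ge1/128$.

### Type (a)

Fix $k\in\Lambda$, so that $|k|<N$. Let $P_j=N\widehat{\psi_j(v_0)}(k)$, and set

$$
Q_1=f_k+\beta e_k,\qquad Q_2=s_2f_k-\beta e_k,\qquad Q_j=s_jf_k\quad(j\ge3).
$$

As $h$ is 1-Lipschitz, (12) gives $|P_j-Q_j|\le\beta f_k+2\gamma$ for all $j$. Since $\operatorname{Re}s_2\le0$, we have $|Q_2|\ge f_k$. Therefore

$$
\sum_j|P_j|\ge p(1-\beta)f_k+\frac\beta{128}-2p\gamma .
$$

Because $\cos\delta>1/\sqrt p$, we can choose $\beta$ with $(1-\beta)\cos\delta>1/\sqrt p$. Then choose $\gamma<\beta/(256p)$. Comparison with (11) proves (6).

### Type (b)

Use the construction with $p=2$, and replace the characteristics by

$$
\tilde\psi_1=\frac{R\psi_1+\psi_2}{R+1},\qquad\tilde\psi_2=\frac{\psi_1+R\psi_2}{R+1}.
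$$

These are odd and $R$-matched, and they sum to the identity. Form $\tilde P_j$ and $\tilde Q_j$ by the same averages, so that $|\tilde P_j-\tilde Q_j|\le\beta f_k+2\gamma$.

For $k\in\Lambda$ we have $s_2=\pm\mathrm i$, because $s_2=-1$ would give $\hat v_0(k)=0$. Moreover,

$$
\tilde Q_1=\frac{(R+s_2)f_k+(R-1)\beta e_k}{R+1},\qquad\tilde Q_2=\frac{(1+Rs_2)f_k-(R-1)\beta e_k}{R+1}.
$$

Projecting these numbers onto the directions of $R+s_2$ and $1+Rs_2$, respectively, gives

$$
|\tilde Q_1|+|\tilde Q_2|\ge\frac{2\sqrt{R^2+1}}{R+1}f_k+\frac{(R-1)^2}{(R+1)\sqrt{R^2+1}}\,\beta e_k .
$$

The coefficient of $f_k$ equals $\sqrt2/\cos\alpha$. For $\gamma$ small in terms of $\beta$ and $R$, it follows that

$$
|\tilde P_1|+|\tilde P_2|>\big(\sqrt2/\cos\alpha-2\beta\big)f_k .
$$

Since $\cos\delta>\cos\alpha$, comparison with (11) proves (6) when $\beta$ is small. ∎
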